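\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage[breaklinks,colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Model Reduction with Sharper and Two-Sided A Priori Error Bounds for Stable LTI Systems with Nonzero Initial Value}
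\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For asymptotically stable LTI systems with nonzero initial value, the a priori error bound of Schr\"oder and Voigt multiplies the norms of both the input and the initial data by twice the sum of the neglected Hankel singular values of an expanded system. We construct different reduced-order models for which the initial data are multiplied by the first neglected singular value alone, and the input by at most the sum, without the factor two. For the singular values of Schr\"oder and Voigt this holds under a non-resonance condition like theirs, and up to an arbitrarily small term without it. It holds without any such condition, and with a model in standard form, for the singular values of every generalized Gramian whose ellipsoid contains the normalized initial values. Next we show that for a minimal system of order $n$, one convex program selects a Gramian whose singular values bound the best achievable error from above and from below at all reduced orders. For the uncontrolled response, the resulting bound at order $r$ is at most $\sqrt{\log_2(\e n)}$ times the best error of any stable model of order $\lfloor r/2\rfloor$. Explicit examples show that this growth in $n$ is unavoidable for a single Gramian, and that the gain over the earlier bound can be arbitrarily large, even if the parameters of that bound are chosen optimally.
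\end{abstract}

\section{Introduction}
The subject of this paper is the reduction of a linear time invariant (LTI) system
\begin{align}\label{eq:LTI}
\begin{split}
 \dot{x}(t) &= Ax(t)+Bu(t), \quad x(0) = X_0z_0, \\
       y(t) &= Cx(t)+Du(t),
\end{split}
\end{align}
where $A \in \R^{n \times n}$, $B \in\R^{n \times m}$, $C \in \R^{p \times n}$, $D \in \R^{p \times m}$, and $X_0\in\R^{n\times q}$. Throughout, $A$ is asymptotically stable. The input $u\in\LL_2^m$ and the vector $z_0\in\R^q$ are unknown at the time of the reduction. Given $0\le r<n$, we look for a reduced-order model (ROM)
\begin{align}\label{eq:ROM}
\begin{split}
 \dot{x}_r(t) &= A_r x_r(t) + B_r u(t), \quad x_r(0) = X_{0,r} z_0, \\
       y_r(t) &= C_r x_r(t) + D_r u(t) + f(t)
\end{split}
\end{align}
with at most $r$ states. We say that it is in \emph{standard form} if $f\equiv0$.

Schr\"oder and Voigt~\cite[Theorem~1]{SchV23} obtain a ROM with $f(t)=F_rz_0\e^{-\alpha t}$ and
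\begin{equation}\label{eq:SV}
 \|y-y_r\|_{\LL_2} \le 2(\eta_{r+1} + \cdots + \eta_n)\big(\|u\|_{\LL_2}+\beta\|z_0\|_2\big),
\end{equation}
provided that $\eta_r>\eta_{r+1}$ and that $-\alpha$ is not an eigenvalue of $A_r$. Here $\alpha,\beta>0$ are parameters and the $\eta_j$ are the Hankel singular values of an expanded system. We improve this theorem in two ways.

First, we remove the sum from the initial value part. With the same $\eta_j$, the same form of $f$, and the same proviso on $-\alpha$, we obtain
\begin{equation}\label{eq:intro1}
 \|y-y_r\|_{\LL_2} \le (\eta_{r+1} + \cdots + \eta_n)\|u\|_{\LL_2}+\beta\,\eta_{r+1}\|z_0\|_2.
\end{equation}
This follows from a result on ROMs in standard form (Theorem~\ref{thm:main}). It gives the same bound in terms of the singular values $\mu_j$ of any member of a family of \emph{admissible Gramians}, together with a second input constant that involves no sum over the $\mu_j$.

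Second, we replace the search for $\alpha$ by a convex program over that family. Let $\eps_r$ be the infimum, over all asymptotically stable ROMs in standard form of order at most $r$, of the worst-case error for $\|u\|_{\LL_2}^2+\beta^2\|z_0\|_2^2\le1$. For a minimal system and given weights $w_1\ge\cdots\ge w_n\ge0$ with sum one, the program yields a single Gramian such that
\begin{equation}\label{eq:intro2}
 \big(w_{r+1}\mu_{r+1}^2+\cdots+w_n\mu_n^2\big)^{1/2}\le\eps_r\quad\text{for all } 0\le r<n
\end{equation}
(Theorem~\ref{thm:twosided}). If $B=0$, then also $\eps_r\le\mu_{r+1}$, and harmonic weights give
\begin{equation*}
 \eps_r\le\mu_{r+1}\le\sqrt{\log_2(\e n)}\;\eps_{\lfloor r/2\rfloor}\quad\text{for all } 0\le r<n.
\end{equation*}
For $B\ne0$ the right inequality remains true, but we do not claim that the input constant is nearly optimal.

We review earlier work before we construct the ROMs and prove the bounds. Afterwards we use explicit examples to compare our bounds with~\eqref{eq:SV}, and to show that neither the sum of the weights in~\eqref{eq:intro2} nor the order of the factor $\sqrt{\log n}$ can be improved.

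\section{State of the Art}\label{sec:sota}
This section collects the known bounds and the tools that we borrow. Inequalities between symmetric matrices refer to the semidefinite order, and $\|G\|_{\infty}$ is the supremum of $\|G(s)\|_2$ on the imaginary axis. The Gramians $P$, $\hat P$, and $Q$ are defined by
\begin{equation}\label{eq:lyap}
 AP+PA^\T+BB^\T=0,\quad A\hat P+\hat PA^\T+X_0X_0^\T=0,\quad A^\T Q+QA+C^\T C=0.
\end{equation}
The Hankel singular values $\sigma_1\ge\cdots\ge\sigma_n$ of $[A,B,C]$ are the square roots of the eigenvalues of $PQ$.

\paragraph{Balanced truncation (BT) and Hankel norm approximation} are the classical methods for $z_0=0$. BT has the error constant $2(\sigma_{r+1}+\cdots+\sigma_n)$. The Hankel norm $\|G\|_{\mathrm H}$ of a stable transfer function is the $\LL_2$-gain from inputs supported on $(-\infty,0)$ to outputs on $(0,\infty)$. We use the following theorem of Glover, which is also the origin of the missing factor two in~\eqref{eq:intro1}.

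\begin{lem}[{\cite[Theorems~7.2 and~9.7]{Glo84}}]\label{lem:glover}
Let $G$ be a stable proper real rational matrix function with Hankel singular values $s_1\ge s_2\ge\cdots$, continued by zeros, and let $r\ge0$. Then there is a stable proper real rational $\hat G$ of McMillan degree at most $r$ with
\begin{equation*}
 \|G-\hat G\|_{\mathrm H}\le s_{r+1}\quad\text{and}\quad \|G-\hat G\|_\infty\le\sum_{j>r}s_j.
\end{equation*}
\end{lem}
A non-square $G$ is padded with zeros. If $s_r=s_{r+1}$, one uses the smallest order $k$ with $s_{k+1}=s_{r+1}$, for which Glover's bound counts the value $s_{k+1}$ only once.

\paragraph{The methods of Baur, Benner, and Feng~\cite{BauBF14}, of Heinkenschloss, Reis, and Antoulas~\cite{HeiRA11}, and of Beattie, Gugercin, and Mehrmann~\cite{BeaGM17}} apply BT after translating the state, after appending $X_0$ to $B$, and separately to the two responses, respectively. The translation creates an input that is not in $\LL_2$. The other two methods have a posteriori bounds in which the neglected singular values enter the initial value part with exponents $2/3$ and $1/2$. Liljegren-Sailer~\cite{Lil22} evaluates that part of the error exactly, but only after the ROM is known.

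\paragraph{The methods jShiftBT and sShiftBT of Schr\"oder and Voigt~\cite{SchV23}} subtract $X_0z_0\e^{-\alpha t}$ from the state. With
\begin{equation}\label{eq:Ppm}
 \hat P_\pm:=\frac1{2\alpha}(A\pm\alpha I)\hat P(A\pm\alpha I)^\T,\qquad \cP_\pm:=P+\beta^{-2}\hat P_\pm,
\end{equation}
the numbers $\eta_j^2$ in~\eqref{eq:SV} are the eigenvalues of $\cP_+Q$. The separate variant has order $k+\ell$ and the bound
\begin{equation}\label{eq:SVsep}
 \|y-y_r\|_{\LL_2}\le 2(\sigma_{k+1}+\cdots+\sigma_n)\|u\|_{\LL_2}+2(\theta_{\ell+1}+\cdots+\theta_n)\|z_0\|_2,
\end{equation}
where the $\theta_j^2$ are the eigenvalues of $\hat P_+Q$. Writing either ROM in standard form costs up to $\min\{p,q\}$ further states. Redmann~\cite{Red24} extends the approach to more general shifts and to stochastic systems, again with twice a tail sum. We know of no earlier a priori bound for~\eqref{eq:LTI} in general that avoids such a sum in the initial value part.

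\paragraph{Rational approximation in $\HH_2$} corresponds to $B=0$ and $p=q=1$. In this scalar setting it is classical that the best error is at most a singular value of a Hankel operator, see~\cite[Section~5.1]{BarCQ16}. Up to a Cayley transform, this is the special case $B=0$, $p=q=1$ of our Theorem~\ref{thm:shift}. Baratchart and Seyfert~\cite{BarS02} characterize the best error by a topological minimax principle. From it, Baratchart, Chevillard, and Qian~\cite[Theorem~4]{BarCQ16} derive lower bounds that involve the sup norms of the singular vectors and a factor $(r+1)^{-1/2}$.

\paragraph{Matrix inequalities} in place of Lyapunov equations are a familiar device in model reduction~\cite{BecDG96}, and so are invariant ellipsoids in control~\cite{BoyEFB94}. Grigoriadis~\cite{Gri95,Gri97} describes optimal $\HH_\infty$ and energy-to-peak reduction by linear matrix inequalities with a nonconvex rank constraint. Our Lemma~\ref{lem:converse} adapts this kind of argument to the norm of Khargonekar, Nagpal, and Poolla~\cite{KhaNP91}, which measures inputs and initial values together.

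\section{Proposed Method}
We begin with a ROM in standard form that can be built from any admissible Gramian, and we deduce~\eqref{eq:intro1} from it. Then we show that, conversely, every good ROM produces a good Gramian. This converse leads to a variant by projection and to the two-sided bound.

\subsection{Joint ROMs in Standard Form}\label{sec:joint}
Fix $\beta>0$. We call a symmetric matrix $\cP\in\R^{n\times n}$ an \emph{admissible Gramian} if
\begin{equation}\label{eq:adm}
 A\cP+\cP A^\T+BB^\T\le0\quad\text{and}\quad X_0X_0^\T\le\beta^2\cP.
\end{equation}
The first inequality implies $\cP\ge P$. The second says that the ellipsoid $\{\cP^{1/2}h:\|h\|_2\le1\}$ contains every $X_0z_0$ with $\beta\|z_0\|_2\le1$. The \emph{singular values} $\mu_1\ge\cdots\ge\mu_n$ of $\cP$ are understood to be the square roots of the eigenvalues of $\cP Q$. We put
\begin{equation}\label{eq:cr}
 c_r:=\min\bigg\{\sum_{j=r+1}^n\mu_j,\ \sum_{j=1}^n\min\{\sigma_j,\mu_{r+1}\}\bigg\}.
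\end{equation}

Choose $B_0$ with $B_0B_0^\T=-(A\cP+\cP A^\T+BB^\T)$ and let $B_{\exp}:=\begin{bmatrix}B&B_0\end{bmatrix}$. Then $\cP$ is the controllability Gramian of
\begin{equation*}
 G_{\exp}(s):=C(sI-A)^{-1}B_{\exp}+\begin{bmatrix}D&0\end{bmatrix},
\end{equation*}
so this function has the Hankel singular values $\mu_j$. Let $\hat G$ be its approximation from Lemma~\ref{lem:glover}. We take a minimal realization $(A_r,\hat B,C_r,\hat D)$ of $\hat G$ whose observability Gramian is the identity, and we define $K$ by a Sylvester equation, so that
\begin{equation}\label{eq:K}
 A_r^\T+A_r+C_r^\T C_r=0,\qquad A^\T K+KA_r+C^\T C_r=0.
\end{equation}
Empty matrices are allowed if $\hat G$ is constant. We set
\begin{equation*}
 X_{0,r}:=K^\T X_0,\qquad f\equiv0,\qquad C_1:=C-C_rK^\T.
\end{equation*}
The remaining two matrices depend on which sum in~\eqref{eq:cr} is smaller.
\begin{enumerate}[(I)]
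 \item If it is the first, $B_r$ and $D_r$ consist of the first $m$ columns of $\hat B$ and $\hat D$.
 \item Otherwise, let $D_1$ be the approximation of degree zero to $C_1(sI-A)^{-1}B$ from Lemma~\ref{lem:glover}, and set $B_r:=K^\T B-C_r^\T D_1$ and $D_r:=D+D_1$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let the system~\eqref{eq:LTI} be asymptotically stable, let $\beta>0$, and let $\cP$ be an admissible Gramian. For every $0\le r<n$, the ROM above is asymptotically stable, is in standard form, has order at most $r$, and satisfies
\begin{equation}\label{eq:main}
 \|y-y_r\|_{\LL_2}\le c_r\|u\|_{\LL_2}+\beta\,\mu_{r+1}\|z_0\|_2
\end{equation}
for all $u\in\LL_2^m$ and $z_0\in\R^q$.
\end{theorem}
\begin{proof}
Stability and the order come from Lemma~\ref{lem:glover}. By linearity we may estimate the responses to $z_0$ and to $u$ one after the other. There are three steps.

\emph{Step 1: The residual Gramian.} By~\eqref{eq:K} we have $K=\int_0^\infty\e^{A^\T t}C^\T C_r\e^{A_rt}\dd t$. With $Q_1:=Q-KK^\T$, all states $x$ and reduced states $\xi$ therefore satisfy
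\begin{equation}\label{eq:ls}
 \big\|C\e^{A\cdot}x-C_r\e^{A_r\cdot}\xi\big\|_{\LL_2}^2=x^\T Qx-2x^\T K\xi+\xi^\T\xi=x^\T Q_1x+\|\xi-K^\T x\|_2^2.
\end{equation}
In particular, $0\le Q_1\le Q$.

For $h\in\R^n$ consider the input $v(t):=B_{\exp}^\T\e^{-A^\T t}h$ for $t<0$ and $v(t):=0$ for $t\ge0$. Its squared norm is $h^\T\cP h$. It drives $G_{\exp}$ to the state $\cP h$ at time zero, and it drives $\hat G$ to some state $\xi$. For $t>0$ the two outputs are $C\e^{At}\cP h$ and $C_r\e^{A_rt}\xi$. Hence~\eqref{eq:ls} and the Hankel norm bound give
\begin{equation*}
 h^\T\cP Q_1\cP h\le\mu_{r+1}^2\,h^\T\cP h.
\end{equation*}
Thus $Q_1^{1/2}\cP^{1/2}$ has norm at most $\mu_{r+1}$ on the range of $\cP^{1/2}$. It vanishes on the orthogonal complement, and so
\begin{equation}\label{eq:key}
 Q_1^{1/2}\cP Q_1^{1/2}\le\mu_{r+1}^2I.
\end{equation}

\emph{Step 2: The response to the initial value.} For $u=0$ the error equals $\|Q_1^{1/2}X_0z_0\|_2$ by~\eqref{eq:ls}. From~\eqref{eq:adm} and~\eqref{eq:key} we get $Q_1^{1/2}X_0X_0^\T Q_1^{1/2}\le\beta^2\mu_{r+1}^2I$. This error is therefore at most $\beta\mu_{r+1}\|z_0\|_2$.

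\emph{Step 3: The response to the input.} Let $G$ and $G_r$ be the transfer functions of~\eqref{eq:LTI} and of the ROM. In case (I), $G-G_r$ consists of columns of $G_{\exp}-\hat G$, so $\|G-G_r\|_\infty\le\mu_{r+1}+\cdots+\mu_n$.

In case (II) we split off an all-pass factor, as is customary in $\HH_2$ approximation (cf.~\cite[Section~4]{BarCQ16}). By the first equation in~\eqref{eq:K}, the function $\Theta(s):=I-C_r(sI-A_r)^{-1}C_r^\T$ is unitary on the imaginary axis. Both equations together give
\begin{equation*}
 C_r^\T C_1=A_rK^\T-K^\T A=K^\T(sI-A)-(sI-A_r)K^\T,
\end{equation*}
and consequently
\begin{equation}\label{eq:factor}
 \Theta(s)C_1(sI-A)^{-1}=C(sI-A)^{-1}-C_r(sI-A_r)^{-1}K^\T.
\end{equation}
By~\eqref{eq:ls}, \eqref{eq:factor}, and Parseval's identity, $Q_1$ is the observability Gramian of $(A,C_1)$. The $j$-th Hankel singular value of $[A,B,C_1]$ is at most $\sigma_j$, because $Q_1\le Q$. It is also at most $\mu_{r+1}$, because of $P\le\cP$ and~\eqref{eq:key}. Finally, \eqref{eq:factor} shows that
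\begin{equation*}
 G(s)-G_r(s)=\Theta(s)\big(C_1(sI-A)^{-1}B-D_1\big).
\end{equation*}
Lemma~\ref{lem:glover} now yields $\|G-G_r\|_\infty\le\sum_{j=1}^n\min\{\sigma_j,\mu_{r+1}\}$.
\end{proof}

\begin{remark}
The second sum in~\eqref{eq:cr} gives $c_r\le r\mu_{r+1}+\sigma_{r+1}+\cdots+\sigma_n$. Hence the whole error can be bounded in a way that depends on $X_0$ through the one number $\mu_{r+1}$, however slowly the later $\mu_j$ decay. For $B=0$ we have $c_r=0$.
\end{remark}

\begin{remark}
If $\cP$ is invertible, the ROM has an a priori bound for every initial state $x_0\in\R^n$, including those outside the range of $X_0$. Indeed, take $x_r(0)=K^\T x_0$. Then~\eqref{eq:ls} and~\eqref{eq:key} give~\eqref{eq:main} with $(x_0^\T\cP^{-1}x_0)^{1/2}$ in place of $\beta\|z_0\|_2$.
\end{remark}

\subsection{Joint and Separate ROMs with a Decaying Term}\label{sec:shift}
We now turn to the Gramians~\eqref{eq:Ppm}, for which a direct comparison with~\eqref{eq:SV} is possible.

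\begin{theorem}\label{thm:shift}
Let the system~\eqref{eq:LTI} be asymptotically stable, let $\alpha,\beta>0$, and let $0\le r<n$.
\begin{enumerate}[a)]
 \item The matrix $\cP_-$ is an admissible Gramian, and its singular values satisfy $\mu_{j+q}\le\eta_j$ for $1\le j\le n-q$.
 \item There is an asymptotically stable ROM of order at most $r$ with $f(t)=F_rz_0\e^{-\alpha t}$ and
 \begin{equation}\label{eq:shift}
  \|y-y_r\|_{\LL_2}\le\min\bigg\{\sum_{j=r+1}^n\eta_j,\ \sum_{j=1}^n\min\{\sigma_j,\eta_{r+1}\}\bigg\}\|u\|_{\LL_2}+\beta\,\eta_{r+1}\|z_0\|_2,
 \end{equation}
 provided that $-\alpha$ is not an eigenvalue of the matrix $A_r$ obtained from $\cP_+$ as in Subsection~\ref{sec:joint}. Without this proviso, for every $\delta>0$ there is such a ROM for which~\eqref{eq:shift} holds with both constants increased by $\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
The matrices $\hat P_\pm$ are the controllability Gramians of $\big(A,(A\pm\alpha I)X_0/\sqrt{2\alpha}\big)$. Thus $\cP_\pm$ satisfy the first inequality in~\eqref{eq:adm}. Moreover,
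\begin{equation*}
 \hat P_--\hat P_+=-(A\hat P+\hat PA^\T)=X_0X_0^\T.
\end{equation*}
So $\cP_-$ is admissible and differs from $\cP_+$ by a matrix of rank at most $q$. Weyl's inequality gives a).

For b) let $M:=(A+\alpha I)(A-\alpha I)^{-1}$. Then $\hat P_+=M\hat P_-M^\T\ge(MX_0)(MX_0)^\T$. Hence $\cP_+$ is admissible for the system in which $X_0$ is replaced by $MX_0$. Theorem~\ref{thm:main} provides matrices $A_r,B_r,C_r,D_r$ that achieve the input constant in~\eqref{eq:shift}, and a matrix $\tilde X_{0,r}$ such that
\begin{equation*}
 g(t):=\big(C\e^{At}MX_0-C_r\e^{A_rt}\tilde X_{0,r}\big)z_0\quad\text{satisfies}\quad\|g\|_{\LL_2}\le\beta\eta_{r+1}\|z_0\|_2.
\end{equation*}
If $-\alpha$ is not an eigenvalue of $A_r$, then $M_r:=(A_r+\alpha I)(A_r-\alpha I)^{-1}$ is invertible, and we define
\begin{equation*}
 X_{0,r}:=M_r^{-1}\tilde X_{0,r},\qquad F_r:=C(I-M)X_0-C_r(I-M_r)X_{0,r}.
\end{equation*}
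The identity
\begin{equation*}
 \frac{s-\alpha}{s+\alpha}(sI-A)^{-1}M=(sI-A)^{-1}-\frac1{s+\alpha}(I-M)
\end{equation*}
and its counterpart for $A_r$ show that the Laplace transform $\hat g$ of $g$ obeys
\begin{equation*}
 \frac{s-\alpha}{s+\alpha}\,\hat g(s)=\Big(C(sI-A)^{-1}X_0-C_r(sI-A_r)^{-1}X_{0,r}-\frac{F_r}{s+\alpha}\Big)z_0.
\end{equation*}
The right-hand side is the Laplace transform of $y-y_r$ for $u=0$. The scalar factor on the left has modulus one on the imaginary axis, so this error has the same norm as $g$. This proves~\eqref{eq:shift}.

If $-\alpha$ is an eigenvalue of $A_r$, we first replace $A_r$ by $A_r-\tau I$ with a small $\tau>0$. The input error and the norm of the map $z_0\mapsto g$ depend continuously on $\tau$, which gives the last claim.
\end{proof}

Compared with~\eqref{eq:SV}, the input constant is at least halved, and no gap between $\eta_r$ and $\eta_{r+1}$ is needed. If $\eta_{r+1}>0$, the initial value constant is divided by $2(\eta_{r+1}+\cdots+\eta_n)/\eta_{r+1}$, a number between $2$ and $2(n-r)$.

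\begin{remark}
To obtain a separate ROM, apply Lemma~\ref{lem:glover} with order $k$ to the input response, and Theorem~\ref{thm:shift}\,b) with $B=0$, $\beta=1$, and order $\ell$ to the free response. Under the same proviso on $-\alpha$, this improves~\eqref{eq:SVsep} to
\begin{equation*}
 \|y-y_r\|_{\LL_2}\le(\sigma_{k+1}+\cdots+\sigma_n)\|u\|_{\LL_2}+\theta_{\ell+1}\|z_0\|_2.
\end{equation*}
In the same way, all results below on the case $B=0$ apply to the second half of a separate ROM.
\end{remark}

\begin{remark}\label{rem:zero}
The ROMs of~\cite{SchV23} satisfy $y_r(0)=y(0)$, which ours need not do. This property can be restored. Replacing $D_r$ by $D$ at most doubles the input constant, because $\|D-D_r\|_2\le\|G-G_r\|_\infty$. It remains to add $(CX_0-C_rX_{0,r}-F_r)z_0\e^{-\omega t}$ to $f$, where $F_r=0$ for a ROM in standard form. The initial value constant then grows by $O(\omega^{-1/2})$ as $\omega\to\infty$.
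\end{remark}

\subsection{Discussion of the Admissible Gramians}\label{sec:disc}
Next we ask how small $\mu_{r+1}$ can be made. As in~\cite{KhaNP91}, we measure a ROM by its \emph{joint error}
\begin{equation*}
 \sup\big\{\|y-y_r\|_{\LL_2}\;:\;\|u\|_{\LL_2}^2+\beta^2\|z_0\|_2^2\le1\big\}.
\end{equation*}
Recall that $\eps_r$ is the infimum of the joint error over all asymptotically stable ROMs in standard form of order at most $r$. Let $\cY$ be the set of all symmetric $Y\ge0$ with
\begin{equation}\label{eq:Y}
 A^\T Y+YA+YBB^\T Y\le0\quad\text{and}\quad X_0^\T YX_0\le\beta^2I.
\end{equation}
A positive definite $Y$ belongs to $\cY$ if and only if $Y^{-1}$ is admissible.

\begin{lem}\label{lem:converse}
Let $\gamma>\eps_r$. Then there are positive definite matrices $Y\in\cY$ and $\tilde Q$ such that the first inequality in~\eqref{eq:Y} is strict, $A^\T\tilde Q+\tilde QA+C^\T C\le0$, and $\tilde Q-\gamma^2Y$ is positive semidefinite of rank at most $r$.
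\end{lem}
\begin{proof}
Choose a ROM and a number $\gamma_1<\gamma$ such that its joint error is less than $\gamma_1$. The error system has the state $\zeta=\begin{bsmallmatrix}x\\x_r\end{bsmallmatrix}$, the output $\Delta=Cx-C_rx_r+(D-D_r)u$, and the matrices
\begin{equation*}
 \cA=\begin{bmatrix}A&0\\0&A_r\end{bmatrix},\qquad\cB=\begin{bmatrix}B\\B_r\end{bmatrix},\qquad Z_0=\begin{bmatrix}X_0\\X_{0,r}\end{bmatrix}.
\end{equation*}

\emph{Step 1: A storage function.} The gain from $u$ to $\Delta$ is less than $\gamma_1$. For a given initial state $\zeta$, the quadratic functional $\|\Delta\|_{\LL_2}^2-\gamma_1^2\|u\|_{\LL_2}^2$ is therefore uniformly concave in $u$, and its supremum is a quadratic form $\zeta^\T S_1\zeta$. The choice $u=0$ shows that $S_1\ge0$, and the bound on the joint error shows that $Z_0^\T S_1Z_0\le\gamma_1^2\beta^2I$. Fixing the input on $[0,t]$ and maximizing over the rest gives
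\begin{equation*}
 \zeta(0)^\T S_1\zeta(0)\ge\int_0^t\big(\|\Delta\|_2^2-\gamma_1^2\|u\|_2^2\big)\dd\tau+\zeta(t)^\T S_1\zeta(t).
\end{equation*}
We take a constant input and let $t\to0$. It follows that $2\zeta^\T S_1(\cA\zeta+\cB u)+\|\Delta\|_2^2\le\gamma_1^2\|u\|_2^2$ for all vectors $\zeta$ and $u$.

\emph{Step 2: Strictness.} Let $S_0>0$ solve $\cA^\T S_0+S_0\cA=-I$. Then
\begin{equation*}
 2\zeta^\T S_0(\cA\zeta+\cB u)\le-\tfrac12\|\zeta\|_2^2+2\|S_0\cB\|_2^2\|u\|_2^2.
\end{equation*}
For small $\delta>0$, the positive definite matrix $S:=S_1+\delta S_0$ thus satisfies $Z_0^\T SZ_0\le\gamma^2\beta^2I$ and
\begin{equation}\label{eq:diss}
 2\zeta^\T S(\cA\zeta+\cB u)+\|\Delta\|_2^2<\gamma^2\|u\|_2^2\quad\text{for all $\zeta\neq0$ and all $u$}.
\end{equation}

\emph{Step 3: Elimination of the reduced state.} Partition $S$ like $\zeta$ and set
\begin{equation*}
 \tilde Q:=S_{11},\qquad\gamma^2Y:=S_{11}-S_{12}S_{22}^{-1}S_{21}.
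\end{equation*}
Both matrices are positive definite, and their difference is positive semidefinite of rank at most $r$. Inserting $x_r=0$ and $u=0$ into~\eqref{eq:diss} gives the inequality for $\tilde Q$. For $x_r=-S_{22}^{-1}S_{21}x$ we have $S\zeta=\begin{bsmallmatrix}\gamma^2Yx\\0\end{bsmallmatrix}$. Inserting this and $u=B^\T Yx$ into~\eqref{eq:diss} gives $A^\T Y+YA+YBB^\T Y<0$. Finally, $\gamma^2x^\T Yx$ is the minimum of $\zeta^\T S\zeta$ over $x_r$, so $\gamma^2X_0^\T YX_0\le Z_0^\T SZ_0\le\gamma^2\beta^2I$.
\end{proof}

\begin{theorem}\label{thm:exact}
Let the system~\eqref{eq:LTI} be asymptotically stable, let $\beta>0$, and let $0\le r<n$. The infimum of $\mu_{r+1}$ over all admissible Gramians is at most $\eps_r$. If $B=0$, it is equal to $\eps_r$.
\end{theorem}
\begin{proof}
Let $\gamma>\eps_r$ and take $Y$ and $\tilde Q$ from Lemma~\ref{lem:converse}. Since $Q\le\tilde Q$, we have $x^\T Qx\le\gamma^2x^\T Yx$ on a subspace of codimension at most $r$. By the minimax principle, the admissible Gramian $Y^{-1}$ has $\mu_{r+1}\le\gamma$. If $B=0$, then $c_r=0$, and Theorem~\ref{thm:main} gives $\eps_r\le\mu_{r+1}$ for every admissible Gramian.
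\end{proof}

For the free response, Theorem~\ref{thm:main} thus loses nothing: with a suitable Gramian its bound is arbitrarily close to the best possible error. This Gramian depends on $r$, and the proof obtains it from a nearly optimal ROM. Subsection~\ref{sec:opt} removes both drawbacks at a quantified cost.

\subsection{Construction of the ROMs}\label{sec:constr}
For $\cP_\pm$, the bounds require only the three Lyapunov equations~\eqref{eq:lyap}, just as in~\cite[Subsection~3.4]{SchV23}. If $P=RR^\T$, $\hat P=\hat R\hat R^\T$, and $Q=LL^\T$, then the relevant numbers are the singular values of the matrices $L^\T R$ and
\begin{equation*}
 L^\T\begin{bmatrix}R&\frac1{\beta\sqrt{2\alpha}}(A\pm\alpha I)\hat R\end{bmatrix}.
\end{equation*}
For the ROM one takes $B_0=\frac1{\beta\sqrt{2\alpha}}(A\pm\alpha I)X_0$, applies Glover's algorithm, and solves the Sylvester equation in~\eqref{eq:K}. Case (II) needs a second run of that algorithm.

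The ROM of Theorem~\ref{thm:main} is not defined by a projection. If a projection is wanted, one can compute $Y$ and $\tilde Q$ from this ROM and balance them. This costs only a constant factor.

\begin{cor}\label{cor:proj}
In the setting of Theorem~\ref{thm:main}, let $a,b>0$ satisfy $c_r^2/a^2+\beta^2\mu_{r+1}^2/b^2<1$. Then there are $V_r,W_r\in\R^{n\times r}$ with $W_r^\T V_r=I$ such that the ROM
\begin{equation*}
 A_r=W_r^\T AV_r,\quad B_r=W_r^\T B,\quad C_r=CV_r,\quad D_r=D,\quad X_{0,r}=W_r^\T X_0,\quad f\equiv0
\end{equation*}
is asymptotically stable and satisfies $\|y-y_r\|_{\LL_2}\le2\big(a^2\|u\|_{\LL_2}^2+b^2\|z_0\|_2^2\big)^{1/2}$.
\end{cor}
\begin{proof}
By the Cauchy--Schwarz inequality, the ROM of Theorem~\ref{thm:main} has joint error less than $a$ when the weight $\beta$ is replaced by $b/a$. Apply Lemma~\ref{lem:converse} with this weight and $\gamma=a$. Choose coordinates in which $Y=I$ and $\tilde Q=\diag(\tilde Q_{11},a^2I_{n-r})$, and let the new ROM be the truncation to the first $r$ coordinates. It is asymptotically stable because $A+A^\T<0$.

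The rest is the usual energy argument for BT, see, e.\,g.,~\cite[Theorem~3.9]{Red24}, with the initial terms retained. Partition $x$, $A$, and $B$ like $\tilde Q$, and let $x_\pm:=\begin{bsmallmatrix}x_1\pm x_r\\x_2\end{bsmallmatrix}$ and $g:=A_{21}x_r+B_2u$. Then
\begin{equation*}
 \dot x_-=Ax_-+\begin{bmatrix}0\\g\end{bmatrix},\qquad\dot x_+=Ax_++2Bu-\begin{bmatrix}0\\g\end{bmatrix},\qquad y-y_r=Cx_-.
\end{equation*}
In the derivative of $E:=x_-^\T\tilde Qx_-+a^2\|x_+\|_2^2$ the terms $\pm2a^2x_2^\T g$ cancel. The inequalities of Lemma~\ref{lem:converse} leave $\dot E\le-\|y-y_r\|_2^2+4a^2\|u\|_2^2$. Since $x_r(0)=x_1(0)$, we also have
\begin{equation*}
 E(0)=4a^2\|x_1(0)\|_2^2+2a^2\|x_2(0)\|_2^2\le4a^2\|X_0z_0\|_2^2\le4b^2\|z_0\|_2^2.
\end{equation*}
Integration and $E\ge0$ prove the claim.
\end{proof}

\subsection{Optimizing the Gramian}\label{sec:opt}
An a priori bound is most useful if the singular values are computed once and the order is chosen afterwards. We therefore look for one Gramian that is good for all $r$. In this subsection the system is \emph{minimal}, by which we mean that $\big(A,\begin{bmatrix}B&X_0\end{bmatrix}\big)$ is controllable and $(A,C)$ is observable. The Kalman decomposition achieves this without changing $y$.

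Given weights $w_1\ge\cdots\ge w_n\ge0$ with sum one, we minimize the weighted geometric mean
\begin{equation}\label{eq:geo}
 \mu_1^{w_1}\mu_2^{w_2}\cdots\mu_n^{w_n}
\end{equation}
over all admissible Gramians. We use coordinates in which $Q=I$, and we write $\lambda_1(Y)\le\cdots\le\lambda_n(Y)$ for the eigenvalues of a symmetric matrix $Y$. For $Y=\cP^{-1}$ we then have $\lambda_j(Y)=\mu_j^{-2}$, so the task is to maximize
\begin{equation*}
 \Phi(Y):=\sum_{j=1}^nw_j\ln\lambda_j(Y).
\end{equation*}
The next lemma shows that this is a convex program with a solution.

\begin{lem}\label{lem:convex}
Let the system be minimal.
\begin{enumerate}[a)]
 \item Every admissible Gramian is positive definite.
 \item The set $\cY$ is convex and compact, and $\Phi$ attains its maximum over $\cY$ at a positive definite matrix.
 \item For $Y>0$ and $Y'\ge0$ we have $\Phi(Y+Y')\ge\sum_{j=1}^nw_j\ln\big(\lambda_j(Y)+\lambda_j(Y')\big)$. In particular, $\Phi$ is concave.
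\end{enumerate}
\end{lem}
\begin{proof}
a) Let $\cP v=0$. Then~\eqref{eq:adm} gives $B^\T v=0$ and $X_0^\T v=0$. The quadratic form of the semidefinite matrix $A\cP+\cP A^\T+BB^\T$ vanishes at $v$, so $v$ lies in its kernel. This means $\cP A^\T v=0$. Hence $\ker\cP$ is $A^\T$-invariant and orthogonal to the columns of $B$ and $X_0$. By controllability it is trivial.

b) The set is closed, and it is convex because $Y\mapsto\|B^\T Yx\|_2^2$ is convex for each $x$. Suppose that $Y_i\in\cY$ and $\|Y_i\|_2\to\infty$. A subsequence of $Y_i/\|Y_i\|_2$ converges to some $Y\ge0$ of norm one. Passing to the limit in~\eqref{eq:Y} gives $YB=0$, $YX_0=0$, and $A^\T Y+YA\le0$. As in a), $\ker Y$ is $A$-invariant. It contains the columns of $B$ and $X_0$, so $Y=0$, a contradiction.

The function $\exp\Phi$ extends continuously to $\cY$ and vanishes exactly at the singular matrices, since $w_1>0$. The set $\cY$ contains the positive definite matrix $\cP_-^{-1}$. This proves b).

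c) Let $a_j:=\lambda_j(Y+Y')$ and $b_j:=\lambda_j(Y)+\lambda_j(Y')$. By Ky Fan's principle~\cite{Fan49}, the sum of the $k$ smallest eigenvalues is the least trace of a compression to a $k$-dimensional subspace. Thus $\sum_{j\le k}(b_j-a_j)\le0$ for every $k$. The numbers $w_j/a_j$ are nonnegative and nonincreasing, so summation by parts yields
\begin{equation*}
 \sum_{j=1}^nw_j\ln\frac{b_j}{a_j}\le\sum_{j=1}^n\frac{w_j}{a_j}(b_j-a_j)\le0.
\end{equation*}
Applying this to $tY$ and $(1-t)Y'$ and using the concavity of the logarithm shows that $\Phi$ is concave.
\end{proof}

\begin{theorem}\label{thm:twosided}
Let the system~\eqref{eq:LTI} be asymptotically stable and minimal, let $\beta>0$, and let $w_1\ge\cdots\ge w_n\ge0$ have sum one. Then~\eqref{eq:geo} has a minimizer among the admissible Gramians, and the singular values of every minimizer satisfy
\begin{equation}\label{eq:twosided}
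 \sum_{j=r+1}^nw_j\mu_j^2\;\le\;\eps_r^2\;\le\;\mu_{r+1}^2+c_r^2\qquad\text{for all }0\le r<n.
\end{equation}
If $B=0$, the term $c_r^2$ vanishes.
\end{theorem}
\begin{proof}
Existence follows from Lemma~\ref{lem:convex}. The upper bound follows from Theorem~\ref{thm:main} and the Cauchy--Schwarz inequality.

Let $Y_*$ be the inverse of a minimizer, so that $Y_*$ maximizes $\Phi$ over $\cY$. Fix $r$ and $\gamma>\eps_r$. By Theorem~\ref{thm:exact} there is $Y\in\cY$ with $\lambda_j(Y)\ge\gamma^{-2}$ for all $j>r$. For $t>0$ the matrix $(Y_*+tY)/(1+t)$ lies in $\cY$. Together with Lemma~\ref{lem:convex}\,c) this gives
\begin{equation*}
 \Phi(Y_*)+\ln(1+t)\ge\Phi(Y_*+tY)\ge\Phi(Y_*)+\sum_{j=1}^nw_j\ln\big(1+t\mu_j^2\lambda_j(Y)\big).
\end{equation*}
We drop the nonnegative terms with $j\le r$ and obtain
\begin{equation}\label{eq:log}
 \sum_{j=r+1}^nw_j\ln\big(1+t\mu_j^2/\gamma^2\big)\le\ln(1+t).
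\end{equation}
Dividing by $t$ and letting $t\to0$ yields $\sum_{j>r}w_j\mu_j^2\le\gamma^2$. It remains to let $\gamma\to\eps_r$.
\end{proof}

For equal weights the minimizer describes the admissible ellipsoid of least volume. The first-order argument above is then the one familiar from optimal design~\cite{KieW60}. Other weights give stronger conclusions about $\mu_{r+1}$.

\begin{cor}\label{cor:near}
Let the system~\eqref{eq:LTI} be asymptotically stable and minimal, and let $\beta>0$.
\begin{enumerate}[a)]
 \item For the harmonic weights $w_j=1/(jH_n)$, where $H_n=1+\frac12+\cdots+\frac1n$, every minimizer of~\eqref{eq:geo} satisfies
 \begin{equation*}
  \mu_{r+1}\le\sqrt{\log_2(\e n)}\;\eps_{\lfloor r/2\rfloor}\quad\text{for all }0\le r<n.
 \end{equation*}
 \item If $r<n$ is fixed in advance and $w_1=\cdots=w_{r+1}=1/(r+1)$, every minimizer satisfies
 \begin{equation*}
  \mu_{r+1}\le\sqrt{\frac{r+1}{r+1-k}}\;\eps_k\quad\text{for all }0\le k\le r.
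 \end{equation*}
\end{enumerate}
If $B=0$, the right-hand sides bound the joint error of the ROM of Theorem~\ref{thm:main}.
\end{cor}
\begin{proof}
For $k\le r$, Theorem~\ref{thm:twosided} gives $(w_{k+1}+\cdots+w_{r+1})\mu_{r+1}^2\le\eps_k^2$. This proves b). For a) take $k=\lfloor r/2\rfloor$ and use $\sum_{j=k+1}^{2k+1}1/j\ge\ln2$ and $H_n\le\ln(\e n)$.
\end{proof}

The factor in a) is less than $5$ for all $n\le10^7$.

\begin{remark}
The program need not be solved exactly. If $\Phi(Y_*)$ is within $\delta$ of the maximum, then~\eqref{eq:log} holds with $\delta$ added on the right. Suppose that $\bar w:=w_{k+1}+\cdots+w_{r+1}>0$ and $\delta\le\bar w/100$. Using this inequality at order $k$ with $t=\bar w/10$ gives $\bar w\mu_{r+1}^2\le10(\e^{0.11}-1)\eps_k^2\le1.2\,\eps_k^2$.
\end{remark}

\section{Evaluation}\label{sec:eval}
We evaluate the bounds on two examples that can be analyzed by hand. Both have $B=0$ and $\beta=1$.

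\begin{example}\label{ex:diss}
Let $A$ be asymptotically stable with $A+A^\T\le0$, let $C$ be arbitrary, and let $X_0=I$.
\end{example}

\begin{example}\label{ex:stiff}
The second example is stiff and has $p=q=1$. For $\kappa\ge625$ and $a_1\ge\cdots\ge a_n>0$ let
\begin{equation*}
 A=-\diag(\kappa,\kappa^2,\ldots,\kappa^n),\qquad C=\begin{bmatrix}\sqrt{2\kappa}&\cdots&\sqrt{2\kappa^n}\end{bmatrix},\qquad X_0=\begin{bmatrix}a_1&\cdots&a_n\end{bmatrix}^\T.
\end{equation*}
This system is minimal. We write $\delta:=4/(\sqrt\kappa-1)\le1/6$.
\end{example}

\subsection{Evaluation of the Upper Bounds}
In Example~\ref{ex:diss} the Gramian $\cP=I$ is admissible, and every admissible Gramian satisfies $\cP\ge I$. By Theorem~\ref{thm:exact}, the choice $\cP=I$ gives $\mu_{r+1}=\eps_r$ for every $r$. The ROM of Theorem~\ref{thm:main} is thus optimal here, and the factor one in front of $\beta\mu_{r+1}$ in~\eqref{eq:main} cannot be reduced.

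In Example~\ref{ex:stiff}, let $Y$ be symmetric with $AY+YA\le0$. Then the matrix with entries $(\kappa^i+\kappa^j)Y_{ij}$ is positive semidefinite, and so $|Y_{ij}|\le2\kappa^{-|i-j|/2}\sqrt{Y_{ii}Y_{jj}}$. Since $\sum_{j\ne i}2\kappa^{-|i-j|/2}\le\delta$, the diagonal part of $Y$ satisfies
\begin{equation}\label{eq:diag}
 (1-\delta)\diag(Y)\le Y\le(1+\delta)\diag(Y).
\end{equation}
This applies to $Q$, whose diagonal entries are one, to $\cP_+$, and to all $Y\in\cY$. In particular, keeping the first $r$ modes shows that
\begin{equation}\label{eq:modal}
 \eps_r^2\le(1+\delta)\big(a_{r+1}^2+\cdots+a_n^2\big).
\end{equation}
For the Gramian of Corollary~\ref{cor:near}\,a), our initial value constant is therefore at most $\sqrt{2\log_2(\e n)}\,\|X_0\|_2$, for every $r$ and $\kappa$.

On the other hand, the diagonal entries of $\cP_+$ are
\begin{equation*}
 \frac{a_j^2}{4}\Big(\sqrt{\kappa^j/\alpha}-\sqrt{\alpha/\kappa^j}\Big)^2.
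\end{equation*}
Whatever $\alpha$ is, at most one of the ratios $\kappa^j/\alpha$ lies in the interval $(\kappa^{-1/2},\kappa^{1/2})$. For $r\le n-2$ it follows from~\eqref{eq:diag} that the initial value constant in~\eqref{eq:SV} is at least
\begin{equation*}
 2\eta_{n-1}\ge(1-\delta)\,a_n\big(\kappa^{1/4}-\kappa^{-1/4}\big).
\end{equation*}
Another value of $\beta$ does not help, because $\beta\eta_j$ is independent of $\beta$ when $B=0$. Thus, for fixed $n\ge2$, $r\le n-2$, and $X_0$, the ratio of the optimized bound~\eqref{eq:SV} to ours tends to infinity with $\kappa$. The same is true of~\eqref{eq:shift}, so this gain is due to the larger family of Gramians.

\subsection{Evaluation of the Lower Bound}
Example~\ref{ex:stiff} also shows what it costs to use one Gramian for all orders.

\begin{theorem}\label{thm:sharp}
Let $n\ge1$. Among the systems of Example~\ref{ex:stiff} the following holds.
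\begin{enumerate}[a)]
 \item If $w_1,\ldots,w_n\ge0$ have a sum greater than one, there is a system for which no admissible Gramian satisfies the lower bound in~\eqref{eq:twosided} for all $r$.
 \item There is a system for which every admissible Gramian satisfies
 \begin{equation*}
  \mu_{r+1}\ge\tfrac12\sqrt{\ln(1+n/2)}\;\eps_{\lfloor r/2\rfloor}\quad\text{for at least one }r<n.
 \end{equation*}
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\cP$ be admissible, and let $d_1\le\cdots\le d_n$ be the diagonal entries of $Y=\cP^{-1}$ in increasing order. By~\eqref{eq:Y}, \eqref{eq:diag}, and the rearrangement inequality,
\begin{equation*}
 1\ge X_0^\T YX_0\ge(1-\delta)\sum_{j=1}^na_j^2d_j.
\end{equation*}
The numbers $\mu_j^{-2}$ are the eigenvalues of the pencil $(Y,Q)$ in increasing order. Hence~\eqref{eq:diag} and the minimax principle give $\mu_j^{-2}\le\frac{1+\delta}{1-\delta}d_j$, and therefore
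\begin{equation}\label{eq:budget}
 \sum_{j=1}^n\frac{a_j^2}{\mu_j^2}\le\frac{1+\delta}{(1-\delta)^2}.
\end{equation}

a) Take $a_j^2=\rho^j$ with $0<\rho<1$. If the lower bound holds for all $r$, then~\eqref{eq:modal} gives $w_j\mu_j^2\le\eps_{j-1}^2\le(1+\delta)a_j^2/(1-\rho)$ for all $j$. With~\eqref{eq:budget} we obtain
\begin{equation*}
 \sum_{j=1}^nw_j\le\frac1{1-\rho}\Big(\frac{1+\delta}{1-\delta}\Big)^2.
\end{equation*}
This is false if $\rho$ is small and $\kappa$ is large enough.

b) Take $a_j^2=1/(j(j+1))$. Then $\eps_k^2\le(1+\delta)/(k+1)$ by~\eqref{eq:modal}. Suppose that $\mu_{r+1}\le\tau\eps_{\lfloor r/2\rfloor}$ for all $r<n$. Then $\mu_j^2\le2\tau^2(1+\delta)/j$ for all $j$, and~\eqref{eq:budget} together with $\delta\le1/6$ yields
\begin{equation*}
 \tau^2\ge\frac12\Big(\frac{1-\delta}{1+\delta}\Big)^2\sum_{j=1}^n\frac1{j+1}\ge\frac{25}{98}\ln(1+n/2)>\frac14\ln(1+n/2).\qedhere
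\end{equation*}
\end{proof}

\section{Concluding Remarks}
We have shown that in the reduction of an asymptotically stable system, the error caused by the initial value can be bounded by a single singular value. With the Gramian of~\cite{SchV23} this improves both constants of the earlier bound, and evaluating the new bound takes the same three Lyapunov equations. The ROM is a different one, and matching the output at $t=0$ requires the modification of Remark~\ref{rem:zero}. For minimal systems, an optimized Gramian also gives lower bounds that apply to every stable ROM in standard form. For the free response it gives near optimality at all orders at once, relative to ROMs of half the order and up to a factor whose growth in $n$ is the best possible for one Gramian.

Two limitations remain. The convex program has $n(n+1)/2$ unknowns, and we offer neither a large-scale solver nor numerical experiments. In addition, the input constant is still a sum of singular values, so for $B\neq0$ the two sides of~\eqref{eq:twosided} may be far apart.

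\end{document}
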